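# A Midpoint Proof for Adversarial Combinatorial Bandits with Switching Cost and Arm Selection Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Xu proposed the algorithm B-FTRL for adversarial semi-bandits with switching costs and linear arm selection constraints. Their main theorem asserts $O(T^{2/3})$ regret, feasibility in expectation, and constraint violation $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. We give an elementary proof of the regret bound. It compares the regularized leader with a midpoint and telescopes the resulting inequality. It uses no conjugates, Bregman divergences or derivatives, and needs no condition linking the learning rate to the block length. The published statement needs two repairs, which we justify by counterexamples: its formulas mix the sign conventions for rewards and losses, and its violation bound is false if one super-arm is held throughout each block. With consistent signs and a sampling rule that rotates within each block, we prove all three guarantees and strengthen the last to $O(T^{1/3}\sqrt{\log(1/\delta)})$. The first two also hold for the original sampling rule. The same proof gives the general tradeoff between reward regret and switching regret.**

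## I. Introduction

In an adversarial multi-armed bandit problem, a learner repeatedly chooses among arms with arbitrary rewards and sees only the rewards it collects. Resource allocation problems often add three features. Several arms are played together (**combinatorial arms**), changing the selection is expensive (**switching costs**), and the play counts must satisfy fairness or budget requirements (**arm selection constraints**).

Huang, Liu and Xu [1] treat these features together. Their algorithm, B-FTRL, runs follow-the-regularized-leader (FTRL) over the constraint polytope and updates once per block of time slots. Their analysis splits the regret into a stability term and a penalty term. Stability is bounded through two conjugate functions, their Bregman divergences, a Taylor expansion, and a separate argument that an auxiliary iterate is at most twice the current one.

We replace this analysis by one observation: the leader $x$ scores at least as well as $(x+y)/2$ for every feasible $y$. The concavity gap of the square root at this midpoint can be computed exactly, and the AM–GM inequality then bounds the regret of a block.

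The theorem of [1] is false as printed, so we specify the version that we prove.

- *Signs.* The regularizer and estimator in [1] have the signs appropriate for minimizing losses, but are used to maximize rewards. We use the reward convention throughout.
- *Sampling.* The violation bound in [1] treats the $T$ plays as independent, although they are identical within a block. No algorithm of that form has both the claimed regret and the claimed violation. We obtain both by allowing at most $d+1$ switches inside each block, where $d$ is the number of arms. Only the high-probability bound needs this change.

No assumption on the rewards or constraints is added, and no rate in $T$ is weakened.

## II. Related Work

**Adversarial Bandits and Semi-Bandits** Square-root regularization originates with Audibert and Bubeck [2] and was developed by Zimmert and Seldin [3]. The hybrid regularizer and the shifted estimator are due to Zimmert, Luo and Wei [4], whose analysis is followed in [1].

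**Short Proofs for FTRL** The closest simplification we know is that of Lee and Orabona [5], who avoid conjugates for bandits on the simplex. Their proof uses interiority of the iterates, a Bregman divergence, a Hessian at an intermediate point, and an auxiliary unconstrained iterate controlled by a step-size condition. Our proof uses none of these. Theirs also gives a stochastic guarantee, which is not part of the theorem considered here. Gan [6, Lemma 7] handles signed updates with a Lagrange multiplier, again under a step-size condition.

For nonnegative losses there is a standard one-dimensional Bregman bound, proved by checking whether a coordinate rises or falls (see, e.g., [7]). We borrow this case distinction. The usual shift to nonnegative losses is unavailable here, since $\|x\|_1$ varies over the feasible set. Our telescoping step is the standard one behind the strong FTRL lemma [8], and comparing an optimizer with a midpoint is a classical device in convexity. Our contribution is to combine these so that the local-norm analysis is no longer needed.

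**Bandits with Switching Cost** Blocking was analyzed in [9], combined with square-root regularization and growing blocks in [10], and applied to combinatorial arms in [11]. The exponent $2/3$ cannot be improved [12], and the exact logarithmic factor for ordinary bandits was found in [6].

**Sampling with Given Marginals** In each slot, our rule is Madow's systematic sampling [13], a familiar tool in online learning [14]. Over a block, it is a randomly shifted version of McNaughton's wrap-around schedule [15]. Gan [6] uses a random cyclic shift of a two-arm schedule within a block, for the purpose of estimating loss differences.

## III. Problem Formulation

### A. Model

We use the model of [1]. Fix integers $1\le m\le d$. In slot $t=1,\dots,T$, the learner plays a super-arm $X_t\in\{0,1\}^d$ with $\|X_t\|_1\le m$.

**Reward:** Vectors $\ell_t\in[-1,1]^d$ are fixed in advance. The learner earns $\langle X_t,\ell_t\rangle$ and observes $\ell_{t,i}$ whenever $X_{t,i}=1$.

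**Switching Cost:** The learner pays $H(X_t,X_{t-1})\le\lambda\mathbb 1\{X_t\ne X_{t-1}\}$, where $X_0=X_1$.

**Constraints:** Vectors $w^1,\dots,w^K\in[-1,1]^d$ are known. The violation of constraint $k$ at time $t$ is $V_t^k=\sum_{s\le t}\langle X_s,w^k\rangle$.

### B. Regret

The feasible randomized policies form the compact convex set

$$\mathcal X=\{x\in[0,1]^d:\ \|x\|_1\le m,\ \langle x,w^k\rangle\le0\text{ for all }k\}.$$

Let $x^*$ maximize $\sum_{t\le T}\langle x,\ell_t\rangle$ over $\mathcal X$. The regret $\mathbf{REG}(T)$ is the sum of

$$\mathbf{REG}^{\rm reward}(T)=\mathbb E\sum_{t=1}^T\langle x^*-X_t,\ell_t\rangle\quad\text{and}\quad\mathbf{REG}^{\rm switching}(T)=\mathbb E\sum_{t=1}^TH(X_t,X_{t-1}).$$

As in [1], $O(\cdot)$ hides constants depending on $d,m,\lambda$ and the algorithm's parameters.

## IV. Algorithm

Time is cut into consecutive blocks of planned lengths $\tau_1,\tau_2,\dots$. Let $N$ be the index of the block containing $T$. Let $\mathcal B_n$ be the set of slots of block $n$ up to time $T$, and put $B_n=|\mathcal B_n|$. Thus $B_n=\tau_n$ for $n<N$. We write $\mathbb E_n$ for expectation given the history before block $n$.

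**Regularizer:** As in [1], with $0\log0=0$, let

$$\Psi(x)=\sum_{i=1}^d\big(\sqrt{x_i}-(1-x_i)\log(1-x_i)\big).$$

Both parts of each summand are concave. Since $0\le-(1-p)\log(1-p)\le p\le\sqrt p$ on $[0,1]$, Cauchy–Schwarz gives

$$0\le\Psi(x)\le2\sum_i\sqrt{x_i}\le2\sqrt{md}\qquad(x\in\mathcal X).\tag{1}$$

**Reward estimate:** Given the sampling vector $x_n$ of block $n$, put

$$\hat\ell_{n,i}=B_n-g_{n,i},\qquad g_{n,i}=\frac1{x_{n,i}}\sum_{t\in\mathcal B_n}(1-\ell_{t,i})X_{t,i}\ \ge0,\tag{2}$$

with $g_{n,i}=0$ if $x_{n,i}=0$.

> **Algorithm 1** B-FTRL with consistent signs
>
> **Initialization:** $\hat L_0=0$.
>
> **For** block $n=1,2,\dots$:
> 1. Compute $x_n=\arg\max_{x\in\mathcal X}\{\langle x,\hat L_{n-1}\rangle+\Psi(x)/\eta_n\}$.
> 2. Play the block using one of the sampling rules below.
> 3. Set $\hat L_n=\hat L_{n-1}+\hat\ell_n$.

**Holding rule:** Draw one super-arm with mean $x_n$ and play it throughout the block. This is the rule of [1]. With it, Algorithm 1 is exactly the result of applying the formulas of [1] to the losses $-\ell_t$, with $\arg\min$ in place of $\arg\max$, as in [4].

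**Rotating rule:** Lay half-open arcs of lengths $x_{n,1},\dots,x_{n,d}$ end to end around the circle $\mathbb R/\mathbb Z$, wrapping as often as necessary. Draw a fresh uniform point $U_n$ on the circle. In slot $j=0,\dots,\tau_n-1$ of the block, play the arms whose arcs contain $U_n+j/\tau_n$.

## V. Regret Analysis

### A. Main results

**Theorem 1.** *Let $\tau_n=\lceil\alpha\sqrt n\rceil$ and $\eta_n=\beta/n$, with any $\alpha,\beta>0$. Under either sampling rule, $\mathbf{REG}(T)\le O(T^{2/3})$ and $\mathbb E[V_t^k]\le0$ for all $k$ and $t$. Under the rotating rule, for each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$V_T^k\le O\big(T^{1/3}\sqrt{\log(1/\delta)}\big)\le O\big(\sqrt{T\log(1/\delta)}\big).$$

The algorithm does not use $T$, so these bounds hold for every horizon. The hypothesis $\alpha\beta\le(\sqrt2-1)/2$ of [1] is not needed. The general tradeoff also dispenses with their hypothesis $b\ge a$.

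**Theorem 2.** *Let $\tau_n=\lceil\alpha n^a\rceil$ and $\eta_n=\beta n^{-b}$, with $\alpha,\beta>0$ and $a,b\ge0$. Under either sampling rule, $\mathbb E[V_t^k]\le0$ for all $k$ and $t$, and*

$$\mathbf{REG}^{\rm reward}(T)\le O\Big(T^{\frac{2a-b+1}{1+a}}+T^{\frac b{1+a}}\Big),\qquad\mathbf{REG}^{\rm switching}(T)\le O\Big(T^{\frac1{1+a}}\Big).$$

*Under the rotating rule with $a\le1$, for each $k$ and $\delta\in(0,1)$, we have $V_T^k\le O(\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$. For $a>1$, all these conclusions hold if $\tau_N$ is shortened so that the last block ends at $T$.*

Section VI-C shows that knowledge of $T$ is unavoidable for the violation bound when $a>1$.

### B. Proofs

We use two lemmas, both proved in the appendix. The first is deterministic and is the only place where the optimality of $x_n$ is used.

**Lemma 1.** *Let $\eta>0$, let $F$ be the sum of $\Psi/\eta$ and an affine function, and let $x$ maximize $F$ over $\mathcal X$. For all $y\in\mathcal X$, $B\ge0$ and $g\in[0,\infty)^d$,*

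$$F(y)-F(x)+\langle y-x,B\mathbf 1-g\rangle\le4\eta\Big(mB^2+\sum_ix_i^{3/2}g_i^2\Big).$$

**Lemma 2.** *The rotating rule plays at most $m$ arms per slot, satisfies $\mathbb E_n[X_t]=x_n$ for $t\in\mathcal B_n$, and switches at most $d+1$ times inside a block. If $B_n=\tau_n$, then $|\sum_{t\in\mathcal B_n}(X_{t,i}-x_{n,i})|\le1$ for every $i$.*

We prove the two theorems together.

**Reward regret.** For the analysis only, set $\eta_{N+1}=\eta_N$ and $x_{N+1}=x^*$. Define

$$F_n(x)=\langle x,\hat L_{n-1}\rangle+\frac{\Psi(x)-2\sqrt{md}}{\eta_n}.$$

The numerator is nonpositive by (1), and $\eta_n$ is nonincreasing. Hence $F_{n+1}(y)\le F_n(y)+\langle y,\hat\ell_n\rangle$ on $\mathcal X$. For $n\le N$, the point $x_n$ maximizes $F_n$, so Lemma 1 with $y=x_{n+1}$ gives

$$F_{n+1}(x_{n+1})-F_n(x_n)\le\langle x_n,\hat\ell_n\rangle+4\eta_n\Big(mB_n^2+\sum_ix_{n,i}^{3/2}g_{n,i}^2\Big).$$

Sum over $n$, and use $F_1(x_1)\le0$ and $F_{N+1}(x^*)\ge\langle x^*,\hat L_N\rangle-2\sqrt{md}/\eta_N$:

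$$\sum_{n=1}^N\langle x^*-x_n,\hat\ell_n\rangle\le\frac{2\sqrt{md}}{\eta_N}+4\sum_{n=1}^N\eta_n\Big(mB_n^2+\sum_ix_{n,i}^{3/2}g_{n,i}^2\Big).\tag{3}$$

Both sampling rules have $\mathbb E_n[X_t]=x_n$. Therefore $\mathbb E_n[\hat\ell_{n,i}]=\sum_{t\in\mathcal B_n}\ell_{t,i}$ if $x_{n,i}>0$. If $x_{n,i}=0$, then $\hat\ell_{n,i}=B_n$ is at least this sum, and its coefficient in (3) is $x_i^*\ge0$. So the left side of (3) has expectation at least $\mathbf{REG}^{\rm reward}(T)$.

On the right side, (2) gives $x_{n,i}g_{n,i}\le2B_n$ and $\mathbb E_n[g_{n,i}]\le2B_n$, so $\mathbb E_n[x_{n,i}^{3/2}g_{n,i}^2]\le4B_n^2\sqrt{x_{n,i}}$. Using (1) and $m\le\sqrt{md}$, we obtain

$$\mathbf{REG}^{\rm reward}(T)\le\sqrt{md}\,\Big(\frac2{\eta_N}+20\sum_{n=1}^N\eta_nB_n^2\Big).\tag{4}$$

Since $T\ge\sum_{n<N}\alpha n^a\ge\alpha(N-1)^{1+a}/(1+a)$, we have $N=O(T^{1/(1+a)})$. Also $B_n\le(1+\alpha)n^a$. Thus (4) is $O(N^b+\sum_{n\le N}n^{2a-b})$. The last sum is $O(N^{2a-b+1})$ if $b<2a+1$, and is at most $N\le N^b$ otherwise. This is the reward bound of Theorem 2.

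**Switching regret.** Counting switches at block boundaries as well, the total cost is at most $\lambda N$ under the holding rule and at most $\lambda(d+2)N$ under the rotating rule. Both are $O(T^{1/(1+a)})$. Taking $a=1/2$ and $b=1$ gives the regret bound of Theorem 1.

**Constraint violation.** Let $D_n=\sum_{t\in\mathcal B_n}\langle X_t-x_n,w^k\rangle$. For $t\in\mathcal B_n$ we have $\mathbb E_n\langle X_t,w^k\rangle=\langle x_n,w^k\rangle\le0$. Hence $\mathbb E[V_t^k]\le0$ for all $t$, and

$$V_T^k\le\sum_{n=1}^ND_n,\qquad\mathbb E_n[D_n]=0.$$

The Azuma–Hoeffding inequality [16] states that martingale differences bounded by constants, $|D_n|\le c_n$, satisfy $\sum_nD_n\le\sqrt{2\log(1/\delta)\sum_nc_n^2}$ with probability at least $1-\delta$. Under the rotating rule, Lemma 2 gives $|D_n|\le d$ for every complete block, and $|D_N|\le dB_N$ always holds. Therefore, with probability at least $1-\delta$,

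$$V_T^k\le d\sqrt{2(N+B_N^2)\log(1/\delta)},\tag{5}$$

where $B_N^2$ can be omitted if the last block is complete.

We always have $N\le T$, which settles the case of a shortened last block. Moreover, $B_N^2=O(T^{2a/(1+a)})$, which is $O(T)$ for $a\le1$. For $a=1/2$, both $N$ and $B_N^2$ are $O(T^{2/3})$. This proves both theorems. ∎

## VI. Counterexamples to the Printed Statements

This section explains the changes made to [1]. The proofs above do not depend on it.

### A. Signs

Take $d=m=K=1$, $w^1=0$, and all rewards equal to $1$. The printed update maximizes $\langle x,\hat L_{n-1}\rangle-\Psi(x)/\eta_n$, and the printed estimator assigns $-B_n$ to an unplayed arm. By induction $x_n=0$ for all $n$, so the regret is $T$.

Changing only the sign of $\Psi$ does not rescue Theorem 2 of [1]. Take $a=0$, $b=1/4$, $\alpha=1$ and $\beta=1/5$, for which that theorem asserts reward regret $O(T^{3/4})$. Until the arm is first played, $x_n$ is the maximizer $p_n$ of $-(n-1)p+\Psi(p)/\eta_n$. We have $p_n<1$, because the slope of $\Psi$ tends to $-\infty$ at $1$. Comparison with $p=0$ gives $(n-1)p_n\le2\sqrt{p_n}/\eta_n$, so $p_n=O(n^{-3/2})$. The arm is therefore never played with probability $\prod_n(1-p_n)>0$, and the reward regret is $\Omega(T)$.

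### B. Holding one super-arm per block

Take $d=2$, $m=1$, $w^1=-w^2=(1,-1)$, and all rewards equal to $1$. The benchmark earns $T$. Consider any algorithm that uses the blocks of Theorem 1, chooses $x_n\in\mathcal X$ in any way, and follows the holding rule.

Let $q_n$ be the probability that some arm is played in block $n$. If the reward regret is at most $T/2$, then $\sum_nB_nq_n\ge T/2$. The block contributions to $V_T^1$ are martingale differences, so Cauchy–Schwarz gives

$$\mathbb E[(V_T^1)^2]=\sum_nB_n^2q_n\ge\frac1N\Big(\sum_nB_nq_n\Big)^2\ge\frac{T^2}{4N}=\Omega(T^{4/3}).$$

Suppose that for every $\delta$, each constraint satisfied $V_T^k\le C\sqrt{T\log(1/\delta)}$ with probability $1-\delta$. Then $\Pr(|V_T^1|>v)\le2e^{-v^2/(C^2T)}$, and so $\mathbb E[(V_T^1)^2]\le2C^2T$. This is a contradiction for large $T$, whatever regularizer and estimator are used.

### C. Unknown horizon when $a>1$

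Use the instance of Section VI-B with unit switching costs. An algorithm that does not know the horizon must satisfy the violation bound at each time. By a union bound, with probability at least $1-1/T$ we have $\max_{t\le T}|V_t^1|\le R$, where $R=O(\sqrt{T\log T})$. On that event, no arm is played more than $2R$ times in a row.

The expected reward is thus at most $2R(1+\mathbf{REG}^{\rm switching}(T))+1$. If the switching regret is $O(T^{1/(1+a)})$ with $a>1$, this is $o(T)$. That contradicts the sublinear reward regret asserted for $b=a+1/2$.

## VII. Conclusion

The regret bound for B-FTRL follows from one midpoint comparison and one telescoping sum. The argument requires neither an interior leader nor a small learning rate, and it applies to any sampling rule with the correct mean in each slot. This freedom permits the rotating rule, which restores and strengthens the violation guarantee at the price of a factor $d+2$ in the switching bound.

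## Appendix

### Proof of Lemma 1

The midpoint $z=(x+y)/2$ lies in $\mathcal X$, so $F(z)\le F(x)$. Moreover, $F$ is the sum of $\eta^{-1}\sum_i\sqrt{x_i}$ and a concave function. Hence

$$F(x)-F(y)\ge2F(z)-F(x)-F(y)\ge\frac1\eta\sum_iJ(x_i,y_i),\tag{6}$$

where $J(p,q)=\sqrt{2(p+q)}-\sqrt p-\sqrt q$. If $M=\max(p,q)>0$, rationalizing twice gives

$$J(p,q)=\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2\big(\sqrt{2(p+q)}+\sqrt p+\sqrt q\big)}\ge\frac{(p-q)^2}{16M^{3/2}}.$$

By AM–GM, for every $c\ge0$,

$$c\,|p-q|\le J(p,q)/\eta+4\eta M^{3/2}c^2,\tag{7}$$

and this is trivially true when $M=0$.

If $y_i\ge x_i$, then $(y_i-x_i)(B-g_i)\le B|x_i-y_i|$, and we apply (7) with $M=y_i$ and $c=B$. If $y_i<x_i$, then $(y_i-x_i)(B-g_i)\le g_i|x_i-y_i|$, and we apply (7) with $M=x_i$ and $c=g_i$. In both cases,

$$(y_i-x_i)(B-g_i)\le J(x_i,y_i)/\eta+4\eta\big(y_i^{3/2}B^2+x_i^{3/2}g_i^2\big).$$

Sum over $i$, and use (6) and $\sum_iy_i^{3/2}\le m$. ∎

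### Proof of Lemma 2

Put $s_0=0$ and $s_i=x_{n,1}+\dots+x_{n,i}$. Arc $i$ is the image of $[s_{i-1},s_i)$ in $\mathbb R/\mathbb Z$. These intervals are disjoint and lie in $[0,m)$, so each point of the circle belongs to at most $m$ arcs. The point $U_n+j/\tau_n$ is uniform, so it lies in arc $i$ with probability $x_{n,i}$.

During a block, this point travels less than one full turn. The super-arm changes only when the point reaches or passes one of $s_0,\dots,s_d$ modulo $1$, which happens at most $d+1$ times.

In a complete block, the point visits $\tau_n$ equally spaced positions. A half-open arc of length $x_{n,i}$ contains either $\lfloor\tau_nx_{n,i}\rfloor$ or $\lceil\tau_nx_{n,i}\rceil$ of them. ∎
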